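# WORST-CASE MESH DEPENDENCE OF PRIMAL-DUAL INTERIOR-POINT METHODS WITHOUT PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $L^q$-setting of PDE-constrained optimization, $q<\infty$, the convergence theory of primal-dual interior-point methods relies on a pointwise correction after each Newton step. This paper determines the worst-case cost of omitting the correction. We consider strongly convex problems with box constraints and piecewise constant controls. The reduced Hessian is the identity plus a Lipschitz continuous term that maps $L^2$ to $L^q$, $2<q<\infty$. If the smallest cell has measure $1/N$, a backtracking method started near the central path reduces the barrier parameter by a fixed factor in $O(N^{1/(q+1)})$ iterations. For Newton methods that start on the central path, stay in the wide neighborhood, and use a scalar centering parameter and a common stepsize, we prove a matching lower bound. The upper bound rests on a new regularity property: the logarithmic velocity of the central path, which is bounded in $L^q$ for each barrier parameter, is bounded in $L^{q+1}$ on average along the path.

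## 1. Introduction.

This paper is concerned with the number of iterations that primal-dual interior-point methods need for discretized optimal control problems with control constraints. M. Ulbrich and S. Ulbrich [13] analyzed such methods when the adjoint state is controlled only in $L^q$, $q<\infty$. The Newton step can then be unbounded, so that no stepsize need keep the iterate feasible. They therefore replace backtracking by a pointwise projection or smoothing step, and with the smoothing step they prove convergence in function space.

After discretization, however, all steps are bounded and ordinary backtracking is possible again. A general purpose solver applied to the discrete problem uses no pointwise correction. This raises the following question: *How does the iteration count depend on the mesh and on $q$ if the correction is omitted?*

Let $1/N$ be the measure of the smallest cell. For strongly convex problems with the smoothing property $(\mathrm H)_q$ of section 2, $2<q<\infty$, we obtain the following answer.

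1. A backtracking method, started near the central path, reduces the barrier parameter from $\mu_0\le1$ to $\varepsilon$ in $O\big(N^{1/(q+1)}(1+\log(\mu_0/\varepsilon))\big)$ iterations (Theorem 5.2). Strict complementarity is not assumed.
2. There are linear-quadratic problems with uniformly bounded data on which a fixed reduction of the duality gap takes $\Omega(N^{1/(q+1)})$ iterations (Theorem 6.4). This holds for all Newton methods that start on the central path, use scalar targets at most $\mu_0$, and stay in the wide neighborhood by means of a common primal and dual stepsize.
3. For one fixed Poisson control problem in three dimensions, with a point observation and a specially constructed desired control, these methods need $\Omega(h^{-3/4})$ iterations on dyadic meshes of width $h$. Here $O(h^{-3/4-\eta})$ iterations suffice for every $\eta>0$ (Theorem 6.6).

With the smoothing step, the count for linear-quadratic problems is independent of $N$ (Proposition 7.1). Hence $N^{1/(q+1)}$ is the exact worst-case price of omitting it within the above class of methods.

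The main difficulty is the upper bound. Estimates at a fixed barrier parameter, like those in [13], lead only to the exponent $1/q$. A cell forces short steps while it passes quickly from active to inactive or back, but a quick passage is also brief. To profit from this, we must exclude that cells make many quick passages. We do so by bounding the $q$-variation of the velocity of the central path, and this is where the norm gap $q>2$ enters.

We briefly review related work. In the $L^\infty$-setting, linear convergence in function space was proved in [7, 13, 15]. Methods that eliminate the control are analyzed in [9, 16], and pointwise damping for state constraints in [8]. Mesh-dependent iteration counts of active set methods are studied in [6].

For convex quadratic programs with $N$ variables, the classical bound is $O(\sqrt N\log(\mu_0/\varepsilon))$ [4]. We know of no better bound for methods without pointwise correction in the $L^q$-setting. Counting iterations by an integral along the central path goes back to Sonnevend, Stoer, and Zhao [10], who obtained exponents below $1/2$ for special linear programs. Vladu [14] obtained the exponent $1/3$ by an amortized analysis when the Hessian is an M-matrix. We need no sign condition, and our exponent is below $1/3$. For linear programs, lower bounds of order $N^{1/3}$ and $N^{1/2-\eta}$ are given in [12] and [5]. Our lower bound counts segments of polygons in a neighborhood of the central path, as is done in [1].

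Section 2 describes the problem class and an example. Section 3 estimates the Newton system. The regularity of the central path is proved in section 4 and converted into an iteration bound in section 5. Section 6 contains the lower bounds, and section 7 the comparison with the smoothing step.

**Notations.** The domain $\Omega$ has measure one and is partitioned into finitely many cells. The smallest cell has measure $1/N$, and $U_h$ is the space of functions that are constant on each cell. We write $(\cdot,\cdot)$ for the $L^2$ inner product, $\|\cdot\|_t$ for the $L^t$-norm, and $[v]_t:=N^{1/t}\|v\|_t$. For $v\in U_h$ and $s\le t$,

$$\|v\|_s\le\|v\|_t,\qquad \|v\|_\infty\le[v]_t\le[v]_s. \tag{1.1}$$

Products, quotients, and inequalities are pointwise. For pairs $v=(v_a,v_b)$ they are also componentwise, and norms refer to $|v|=\max(|v_a|,|v_b|)$. Unless stated otherwise, $C$ denotes constants that depend only on $q$ and on the number $\kappa$ introduced below.

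## 2. Control constrained problem.

After elimination of the state we consider

$$\min_{u\in U_h}\hat J(u)\quad\text{s.t.}\quad u\in\mathcal B:=\{u\in U_h: a\le u\le b\}, \tag{2.1}$$

where $a,b\in U_h$ and $a<b$. We normalize the regularization parameter to one and write the $L^2$-gradient and Hessian as

$$\nabla\hat J(u)=u+g(u),\qquad \nabla^2\hat J(u)=I+K(u).$$

Throughout, $q\in(2,\infty)$ is fixed and the following is assumed.

$(\mathrm H)_q$ $\hat J$ is twice continuously differentiable near $\mathcal B$, and there is $\kappa\ge1$ such that for all $u,u'\in\mathcal B$ and $v\in U_h$

$$\|K(u)v\|_q\le\kappa\|v\|_2,\qquad (v,v+K(u)v)\ge\kappa^{-1}\|v\|_2^2, \tag{2.2}$$

$$\|(K(u)-K(u'))v\|_q\le\kappa\|u-u'\|_q\|v\|_q. \tag{2.3}$$

Condition (2.2) consists of the smoothing property in [13, $(\mathrm{A5})_q$, item 6] and the coercivity condition [13, (5.3)], here required on all of $\mathcal B$. Averaging over cells is a contraction in every $L^t$. Therefore, if an undiscretized objective satisfies (2.2) and (2.3), so does its restriction to any $U_h$, with the same $\kappa$.

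The problem is called *linear-quadratic* if $g(u)=Ku-f$ with fixed $K$ and $f$.

### 2.1. An example.

Let $\Omega=(-\frac12,\frac12)^3$ and consider

$$\min\ \tfrac12y(0)^2+\tfrac12\|u-u_d\|_2^2\quad\text{s.t.}\quad-\Delta y=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\quad 0\le u\le1. \tag{2.4}$$

Then $y(0)=(G,u)$, where $G$ is the Green's function with pole $0$. The maximum principle gives

$$0\le G(\xi)\le\frac1{4\pi|\xi|}\ \text{ in }\Omega,\qquad G(\xi)\ge\frac1{4\pi|\xi|}-\frac1{2\pi}\ge\frac1{8\pi|\xi|}\ \text{ for }|\xi|\le\frac14. \tag{2.5}$$

We discretize only the control. With the cell averages $\varphi$ of $G$ and $f$ of $u_d$, we have $g(u)=(\varphi,u)\varphi-f$. Thus $(\mathrm H)_q$ holds for every $q\in(2,3)$, with $\kappa$ independent of the mesh.

### 2.2. Central path.

For $w=(u,z_a,z_b)\in U_h^3$ we set

$$x=(u_a,u_b)=(u-a,\,b-u),\qquad z=(z_a,z_b),$$

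$$R(w)=u+g(u)-z_a+z_b,\qquad F_\mu(w)=(R(w),\ xz-\mu).$$

The point $w$ is *interior* if $x,z>0$. Its duality gap is $\operatorname{gap}(w)=(u_a,z_a)+(u_b,z_b)$.

By strict convexity of the barrier problem, $F_\mu$ has exactly one interior zero $w_\mu$ for each $\mu>0$. Its control $u_\mu$ tends to the solution $\bar u$ of (2.1) as $\mu\searrow0$. By the implicit function theorem and $(\mathrm H)_q$, the central path $\mu\mapsto w_\mu$ has a locally Lipschitz continuous derivative.

REMARK 2.1. Let $\mu_1\in(0,1]$. Divide $u,a,b,z$ by $\sqrt{\mu_1}$ and $\mu$ by $\mu_1$, and replace $\hat J$ by $\hat J(\sqrt{\mu_1}\,\cdot)/\mu_1$. This maps central points to central points and Newton steps to Newton steps, and it preserves $(\mathrm H)_q$ with the same $\kappa$. Since our constants do not depend on $a$ and $b$, any given $\mu\le1$ may be normalized to $1$. For linear-quadratic problems this is possible for every $\mu>0$.

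## 3. Analysis of the primal-dual Newton system.

In this section $K$ is any linear operator on $U_h$ that satisfies the two inequalities (2.2).

LEMMA 3.1. *Let $\theta,r,e,p\in U_h$ with $0<\theta\le1$ and $p=K(r-\theta p)+e$. Then*

$$\|p\|_q\le C(\|r\|_2+\|e\|_q).$$

*Proof.* Replacing $p$ by $p-e$ and $r$ by $r-\theta e$, we may assume $e=0$. Then $v=-\theta p$ solves $(\theta^{-1}+K)v=-Kr$. Testing with $v$ and using $\theta^{-1}\ge1$ gives $\|v\|_2\le\kappa^2\|r\|_2$. The assertion follows from $p=K(r+v)$. ∎

The Newton system has the form

$$(I+K)s_u-s_a+s_b=r_0,\qquad z\,s_x+x\,s_z=r, \tag{3.1}$$

where $s_x=(s_u,-s_u)$, $s_z=(s_a,s_b)$, and $r=(r_a,r_b)$. The next lemma is a counterpart of [13, Lemma 5.1] for relative changes.

LEMMA 3.2. *If $x,z>0$, then (3.1) has a unique solution. If moreover $xz\ge1/2$, then*

$$[s_x/x]_q+[s_z/z]_q+[s_u]_q\le C\big([r_0]_q+[r]_q\big).$$

*Proof.* Let $\theta^{-1}=1+z_a/u_a+z_b/u_b$. Elimination of $s_z$ gives

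$$(\theta^{-1}+K)s_u=r_0+r_a/u_a-r_b/u_b,$$

which is uniquely solvable by (2.2). If $xz\ge1/2$, then

$$\frac\theta{u_a}\le\frac1{u_a+z_a}\le1,\qquad\frac\theta{u_a^2}\le\frac1{u_az_a}\le2.$$

The same bounds hold for $u_b$, and hence $\theta/(u_au_b)\le2$. With $p=Ks_u-r_0$ we have

$$s_u=\theta(r_a/u_a-r_b/u_b)-\theta p.$$

Lemma 3.1 yields $\|p\|_q\le C(\|r\|_q+\|r_0\|_q)$. Both $|s_u|$ and $|s_x/x|$ are at most $4|r|+|p|$, and $s_z/z=r/(xz)-s_x/x$. Taking $L^q$-norms and multiplying by $N^{1/q}$ completes the proof. ∎

## 4. Velocity of the central path.

We use the parameter $\tau=-\log\mu\ge0$ and denote derivatives with respect to $\tau$ by a dot.

### 4.1. Pointwise estimates.

Fix a cell. For $g\in\mathbb R$ and $\mu>0$ let $\Psi(g,\mu)$ be the unique root $u\in(a,b)$ of

$$u+g-\frac\mu{u-a}+\frac\mu{b-u}=0. \tag{4.1}$$

Given a real $C^1$-function $g(\tau)$, let $u=\Psi(g(\tau),e^{-\tau})$ and $z=\mu/x$, and define

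$$D=1+\frac\mu{u_a^2}+\frac\mu{u_b^2},\qquad\theta=\frac1D,\qquad r=\theta(z_b-z_a),$$

$$d=\min(u_a,u_b),\qquad\sigma=Dd,\qquad V=1+\frac{|\dot g|}\sigma.$$

LEMMA 4.1. *For $\tau\ge0$ we have*

$$\sigma\ge2\sqrt\mu,\qquad\sigma\ge\min(|g+a|,|g+b|), \tag{4.2}$$

$$\dot u=r-\theta\dot g,\qquad|r|\le\sqrt\mu/2,\qquad|\dot x/x|\le V,\qquad|\dot z/z|\le2V, \tag{4.3}$$

$$|\dot\theta|\le V,\qquad|\dot\theta|\,\dot g^2\le6V^3,\qquad|\dot r|\le4V. \tag{4.4}$$

*Proof.* We have $\sigma\ge d+\mu/d\ge2\sqrt\mu$. If $d=u_a$, then $0\le z_a-z_b\le z_a$, and (4.1) gives

$$|g+a|=|z_a-z_b-u_a|\le d+\mu/d.$$

The case $d=u_b$ is symmetric. This proves (4.2).

Differentiating (4.1) gives $\dot u=r-\theta\dot g$. Since $z\le\mu/d$, we have $|r|\le\mu/\sigma\le\sqrt\mu/2$ and $|r|/d\le\mu/(Dd^2)\le1$. Hence $|\dot u|/d\le V$. Together with $\dot z/z=-1-\dot x/x$ this proves (4.3).

It follows that $|\dot D|\le3V(D-1)$, and therefore

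$$|\dot\theta|\le3V\,\frac{D-1}{D^2}\le3V\min\Big(\frac14,\ \theta,\ \frac{2\mu}{\sigma^2}\Big).$$

This gives the first two bounds in (4.4). Finally,

$$|\dot r|\le3V\theta\mu/d+4V\theta\mu/d=7V\mu/\sigma\le4V.\qquad∎$$

For the rest of this section we take $g(\tau)=g(u_\mu)$ in every cell. Then $V(\tau)\in U_h$ bounds the logarithmic velocity of the central path. It is invariant under the scaling of Remark 2.1.

COROLLARY 4.2. *For $\tau\ge0$ we have $\|\dot g\|_q+\|\dot u\|_q\le C\sqrt\mu$ and $\|V\|_q\le C$.*

*Proof.* Apply Lemma 3.1 to $\dot g=K(u)(r-\theta\dot g)$ and use (4.2) and (4.3). ∎

### 4.2. Two lemmas on the $q$-variation.

For a continuous real function $p$ and a compact interval $J$, let $p(J)$ denote the increment of $p$ over $J$. We set

$$\operatorname{Var}(p;J)=\sup\Big(\sum_i|p(J_i)|^q\Big)^{1/q},$$

where the supremum is taken over finite families of nonoverlapping intervals $J_i\subset J$. For $U_h$-valued functions the variation is taken in each cell separately.

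The first lemma is a standard dyadic argument. The same mechanism underlies the Christ–Kiselev lemma [2].

LEMMA 4.3. *Let $p:J\to U_h$ and $\omega:J\to(0,\infty)$ be continuous. If $\|p(J')\|_q^2\le\int_{J'}\omega$ for all intervals $J'\subset J$, then*

$$\|\operatorname{Var}(p;J)\|_q^2\le C\int_J\omega.$$

*Proof.* After a reparametrization and a scaling of $p$ we have $J=[0,1]$ and $\omega=1$. Let $\Delta_j=(\sum|p(J')|^q)^{1/q}$, where the sum runs over the dyadic intervals $J'$ of length $2^{-j}$. By assumption, $\|\Delta_j\|_q\le2^{j/q-j/2}$.

By continuity it suffices to consider intervals $J_i$ with dyadic endpoints. Each of them is a nonoverlapping union of dyadic intervals, at most two of each length. Minkowski's inequality gives $\operatorname{Var}(p;J)\le2\sum_{j\ge0}\Delta_j$. The norms $\|\Delta_j\|_q$ are summable because $q>2$. ∎

The second lemma expresses that repeated quick passages through a level require a large variation of the velocity.

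LEMMA 4.4. *For every real $g\in C^1[0,T]$ and $c\in\mathbb R$,*

$$\int_0^T\frac{|\dot g|^{q+1}}{1+(g+c)^2}\,d\tau\le C\big(|\dot g(0)|^q+\operatorname{Var}(\dot g;[0,T])^q\big).$$

*Proof.* For $\lambda\in\{2^j:j\in\mathbb Z\}$ let $n_\lambda$ be the number of connected components of $\{|\dot g|>\lambda/2\}$ that meet $\{|\dot g|>\lambda\}$. On each component $g$ is monotone, so the integral of $|\dot g|/(1+(g+c)^2)$ over it is at most $\pi$. Splitting the integral in the assertion over the sets $\{\lambda<|\dot g|\le2\lambda\}$, we bound it by

$$\pi\sum_\lambda(2\lambda)^qn_\lambda.$$

A component can contain $0$ only if $\lambda<2|\dot g(0)|$. These components contribute at most $C|\dot g(0)|^q$.

Every other counted component has a left endpoint $s$ with $|\dot g(s)|=\lambda/2$. Let $t>s$ be the first time with $|\dot g(t)|=\lambda$. Then $|\dot g(t)-\dot g(s)|\ge\lambda/2$, and $\lambda/2<|\dot g|<\lambda$ on $(s,t)$. The intervals $(s,t)$ are therefore pairwise disjoint, also for different $\lambda$. Hence these components contribute at most $\pi4^q\operatorname{Var}(\dot g;[0,T])^q$. ∎

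### 4.3. A gain of one order of integrability.

THEOREM 4.5. *Let $(\mathrm H)_q$ hold with $q\in(2,\infty)$. Then for all $\tau_0,T\ge0$*

$$\int_{\tau_0}^{\tau_0+T}\|V(\tau)\|_{q+1}^{q+1}\,d\tau\le C(1+T),$$

*where $C$ depends only on $q$ and $\kappa$.*

*Proof.* By Remark 2.1 it suffices to bound

$$E:=\int_0^T\|V\|_{q+1}^{q+1}\,d\tau$$

for one $T\in(0,1]$ that depends only on $q$ and $\kappa$. For $J=[s,t]\subset[0,T]$, $s<t$, set

$$W(J)=\int_J\|V\|_3^3\,d\tau,\qquad A=\sup_J\frac{\|\dot g(J)\|_q^2}{W(J)}.$$

Since $\dot g$ is Lipschitz continuous and $W(J)\ge t-s$, both $A$ and $E$ are finite. We bound first $A$ and then $E$, independently of the mesh.

Write $K_t$ for $K(u)$ at time $t$. From $\dot g=K\dot u$ and (4.3) we obtain

$$\dot g(J)=K_t\big(r(J)-\theta(J)\dot g(s)-\theta(t)\dot g(J)\big)+(K_t-K_s)\dot u(s).$$

By (2.3) and Corollary 4.2, the last term has $L^q$-norm at most $C(t-s)$. By (4.4), also $\|r(J)\|_2\le C(t-s)$. With $\Theta=|\theta(J)|$, Lemma 3.1 yields

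$$\|\dot g(J)\|_q^2\le C(t-s)^2+C\|\Theta\dot g(s)\|_2^2. \tag{4.5}$$

In each cell we have

$$\Theta\le\min\Big(1,\int_J|\dot\theta|\,d\tau\Big),\qquad\dot g(s)^2\le2\min_J\dot g^2+2\operatorname{Var}(\dot g;J)^2.$$

Thus (4.4) gives

$$\Theta^2\dot g(s)^2\le2\int_J|\dot\theta|\dot g^2\,d\tau+2\Theta\operatorname{Var}(\dot g;J)^2\le12\int_JV^3\,d\tau+2\Theta\operatorname{Var}(\dot g;J)^2. \tag{4.6}$$

Moreover, $\Theta\le1$ and $\|\Theta\|_1\le\int_J\|V\|_1\,d\tau\le CT$, so that $\|\Theta\|_{q/(q-2)}\le CT^{1-2/q}$. Lemma 4.3 gives

$$\|\operatorname{Var}(\dot g;J)\|_q^2\le CA\,W(J). \tag{4.7}$$

We integrate (4.6) over $\Omega$, apply Hölder's inequality and (4.7) to the last term, and insert the result in (4.5). Since $(t-s)^2\le W(J)$, this yields

$$A\le C+CT^{1-2/q}A.$$

Now fix $T$ so small that $CT^{1-2/q}\le1/2$. Then $A\le C$.

On $[0,T]$ we have $\sigma\ge2e^{-1/2}>1$. Hence (4.2) implies

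$$(V-1)^{q+1}\le\frac{|\dot g|^{q+1}}{\sigma^2}\le\frac{2|\dot g|^{q+1}}{1+(g+a)^2}+\frac{2|\dot g|^{q+1}}{1+(g+b)^2}.$$

We apply Lemma 4.4 in each cell and integrate over $\Omega$. By Corollary 4.2 and (4.7),

$$E\le C\big(1+W([0,T])^{q/2}\big). \tag{4.8}$$

If $q\ge3$, then $W([0,T])\le C$ by Corollary 4.2, and the proof is complete.

If $2<q<3$, then $3=(q-2)q+(3-q)(q+1)$ is a convex combination of $q$ and $q+1$. Hölder's inequality on $[0,T]\times\Omega$ gives

$$W([0,T])\le\Big(\int_0^T\|V\|_q^q\,d\tau\Big)^{q-2}E^{3-q}\le CE^{3-q}.$$

Thus (4.8) yields $E\le C(1+E^{q(3-q)/2})$. The exponent equals $1-(q-1)(q-2)/2<1$, and therefore $E\le C$. ∎

## 5. A primal-dual interior-point method without projection.

For $\beta\in(0,1/2]$ we use the neighborhood

$$\mathcal N(\mu)=\{w\text{ interior}:\ [R(w)]_q\le\beta\sqrt\mu,\ \ [xz-\mu]_q\le\beta\mu\}.$$

It is compatible with the scaling of Remark 2.1, and its points satisfy $\mu/2\le xz\le2\mu$ by (1.1). The following algorithm is a backtracking version of the largest step method [3] for this neighborhood.

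**Algorithm PDB: Primal-Dual Method with Backtracking.**

1. Choose $\mu_0\in(0,1]$ and $w_0\in\mathcal N(\mu_0)$. Set $k:=0$.
2. Let $\delta_k$ be the first of the numbers $\delta=1,\frac12,\frac14,\dots$ for which, with $\mu=e^{-\delta}\mu_k$, the solution of
$$DF_\mu(w_k)s=-F_\mu(w_k)$$
satisfies $w_k+s\in\mathcal N(\mu)$.
3. Set $w_{k+1}:=w_k+s$, $\mu_{k+1}:=e^{-\delta_k}\mu_k$, $k:=k+1$, and go to step 2.

The matrix in step 2 does not depend on $\mu$, and the right hand side is affine in $\mu$. Hence all trial points are obtained from two solves with one matrix.

The admissible step is governed by $\Lambda(\tau):=[V(\tau)]_{2q}$.

LEMMA 5.1. *There is $\beta_0=\beta_0(q,\kappa)>0$ with the following property. Let $\beta\le\beta_0$, $\mu=e^{-\tau}\le1$, and $w\in\mathcal N(\mu)$. Then $\|u-u_\mu\|_q\le C\sqrt\mu$. If $\delta\in(0,1]$ satisfies*

$$\int_\tau^{\tau+\delta}\Lambda\le\beta,$$

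*then the full Newton step for $\mu_+=e^{-\delta}\mu$ yields a point $w_+\in\mathcal N(\mu_+)$.*

*Proof.* We normalize $\mu=1$. Let $w^\circ$ and $w^*$ be the central points for $1$ and $\mu_+$.

As in [13, Lemma 6.4], we use the midpoints $\tilde x=(x+x^\circ)/2$ and $\tilde z=(z+z^\circ)/2$. They satisfy

$$\tilde z(x-x^\circ)+\tilde x(z-z^\circ)=xz-1,\qquad\tilde x\tilde z\ge\sqrt{xz\,x^\circ z^\circ}\ge1/2.$$

Thus $w-w^\circ$ solves (3.1) with coefficients $\tilde x,\tilde z$ and right hand side $(R(w),xz-1)$. The operator is the mean of $K(\cdot)$ over the segment from $u^\circ$ to $u$, which satisfies (2.2). Lemma 3.2 gives

$$[(x-x^\circ)/\tilde x]_q+[(z-z^\circ)/\tilde z]_q+[u-u^\circ]_q\le C\beta. \tag{5.1}$$

This proves the first assertion.

For small $\beta$ the quotients in (5.1) are uniformly small by (1.1). Hence $[\log(x/x^\circ)]_q+[\log(z/z^\circ)]_q\le C\beta$. By (4.3) and the assumption on $\delta$,

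$$[\log(x^*/x^\circ)]_{2q}+[\log(z^*/z^\circ)]_{2q}\le3\beta.$$

Furthermore, $V\ge1$ gives $N^{1/(2q)}\delta\le\beta$, and Corollary 4.2 gives $\|u^*-u^\circ\|_q\le C\delta$. Combining these estimates with (1.1), we obtain

$$[x^*/x-1]_{2q}+[z^*/z-1]_{2q}+N^{1/(2q)}\|u^*-u\|_q\le C\beta. \tag{5.2}$$

The error $w_+-w^*$ solves (3.1) at $w$ with

$$r_0=g(u^*)-g(u)-K(u)(u^*-u),\qquad r=(x^*-x)(z^*-z).$$

By (2.3), Hölder's inequality, and (5.2), we have $[r_0]_q+[r]_q\le C\beta^2$. For small $\beta$, (5.2) also gives $x\le2x^*$ and $z\le2z^*$. Hence Lemma 3.2 yields

$$[x_+/x^*-1]_q+[z_+/z^*-1]_q+[u_+-u^*]_q\le C\beta^2. \tag{5.3}$$

For small $\beta$ it follows that $w_+$ is interior and $[x_+z_+/\mu_+-1]_q\le C\beta^2$.

Finally, $R(w_+)=g(u_+)-g(u)-K(u)(u_+-u)$. By (2.3), (5.2), and (5.3),

$$[R(w_+)]_q\le\kappa\big(N^{1/(2q)}\|u_+-u\|_q\big)^2\le C\beta^2.$$

Since $\mu_+\ge1/e$, we conclude that $w_+\in\mathcal N(\mu_+)$ if $\beta_0$ is small enough. ∎

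THEOREM 5.2. *Let $(\mathrm H)_q$ hold with $q\in(2,\infty)$, and let $0<\beta\le\beta_0$. Then Algorithm PDB is well defined and $\|u_k-\bar u\|_q\le C\sqrt{\mu_k}$. For $0<\varepsilon<\mu_0$ it reaches $\mu_k\le\varepsilon$ after at most*

$$\frac C\beta\,N^{1/(q+1)}\Big(1+\log\frac{\mu_0}\varepsilon\Big)$$

*iterations, where $C$ depends only on $q$ and $\kappa$.*

*Proof.* The backtracking terminates by Lemma 5.1. Integrating Corollary 4.2 gives $\|u_\mu-\bar u\|_q\le C\sqrt\mu$, so the error bound follows from Lemma 5.1.

Normalize $\mu_0=1$, and set $T=\log(1/\varepsilon)$ and $\tau_k=-\log\mu_k$. We count the indices with $\tau_k<T$. The corresponding intervals $J_k=[\tau_k,\tau_k+\delta_k]$ do not overlap and lie in $[0,T+1]$. At most $T+1$ of them have $\delta_k=1$. For the others the trial value $2\delta_k\le1$ was rejected, so Lemma 5.1 gives

$$\int_{\tau_k}^{\tau_k+2\delta_k}\Lambda>\beta.$$

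Let $\Lambda^*(\tau)$ be the supremum of the means of $\Lambda1_{[0,T+1]}$ over all intervals containing $\tau$. For these indices, $\Lambda^*\ge\beta/(2\delta_k)$ on $J_k$. Their number is therefore at most $\frac2\beta\int_0^{T+1}\Lambda^*$.

The Hardy–Littlewood maximal operator is bounded on $L^{q+1}(\mathbb R)$ [11, Ch. I]. Moreover, (1.1) gives $\Lambda\le[V]_{q+1}=N^{1/(q+1)}\|V\|_{q+1}$. Hölder's inequality and Theorem 4.5 now yield

$$\int_0^{T+1}\Lambda^*\le C(T+1)^{\frac q{q+1}}\Big(\int_0^{T+1}\Lambda^{q+1}\Big)^{\frac1{q+1}}\le CN^{\frac1{q+1}}(T+1).\qquad∎$$

REMARK 5.3. For linear-quadratic problems any $\mu_0>0$ is allowed by Remark 2.1, and a starting point is explicit. Take $u_0=(a+b)/2$, $p=\nabla\hat J(u_0)$, and

$$z_a=\frac{2\mu_0}{b-a}+\max(p,0),\qquad z_b=\frac{2\mu_0}{b-a}+\max(-p,0).$$

This point lies in $\mathcal N(\mu_0)$ as soon as $\beta\mu_0\ge[(b-a)p]_q$.

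## 6. Lower bounds.

In this section all problems are linear-quadratic, and $w^\circ$ denotes the central point for $\mu=1$. Thus $\operatorname{gap}(w^\circ)=2$.

DEFINITION 6.1. *Let $\gamma\in(0,1]$. A* $\gamma$-stepsize method *is any rule that generates interior points $w_0=w^\circ$ and*

$$w_{k+1}=w_k+t_ks_k,\qquad DF_{\nu_k}(w_k)s_k=-F_{\nu_k}(w_k),$$

*with numbers $t_k,\nu_k\in[0,1]$ such that $x_kz_k\ge\gamma\nu_k$.*

The rule may use complete knowledge of the problem. Started at $w^\circ$, Algorithm PDB belongs to this class with $\gamma=1/2$. So does Algorithm PDPF of [13], with the $\gamma$ of its wide neighborhood, if its projection is replaced by any stepsize rule that keeps the iterates in that neighborhood.

LEMMA 6.2. *All points of the segments $[w_k,w_{k+1}]$ of a $\gamma$-stepsize method satisfy*

$$R(w)=0,\qquad x,z\ge0,\qquad xz\le1/\gamma. \tag{6.1}$$

*Proof.* The first two properties are clear, since $R$ is affine. For the third we use induction on $k$. Let $P=x_kz_k$. At the point $w_k+ts_k$, $0\le t\le t_k$, the Newton equation gives

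$$\frac x{x_k}+\frac z{z_k}=2+t\,\frac{\nu_k-P}P,\qquad\text{hence}\qquad xz\le P\Big(1+t\,\frac{\nu_k-P}{2P}\Big)^2.$$

Where $\nu_k\le P$, the right hand side is at most $P\le1/\gamma$. Elsewhere it is at most $\nu_k^2/P\le1/\gamma$. ∎

We now arrange that many cells have to switch from one bound to the other, one after another.

PROPOSITION 6.3. *Let $a=0$, $b=1$, and $g(u)=(\varphi,u)\varphi-f$ with $\varphi,f\ge0$ and $\varphi\ne0$. Let $m_*\in(0,1]$ satisfy*

$$m_*\big(3\|\varphi\|_1+m_*\|\varphi\|_2^2\big)\le\|\varphi\|_1^2,\qquad\|f\|_1\le m_*^2/8. \tag{6.2}$$

*Let $M\ge1$ be an integer, and assume that for each $j=0,\dots,M$ there is a cell on which*

$$\varphi\ge M,\qquad f=m_j\varphi,\qquad\text{where }\ m_j=\frac{m_*}2\Big(1+\frac jM\Big).$$

*Then every polygon that satisfies (6.1) and joins $w^\circ$ to a point with gap at most $m_*^2/8$ has at least $\gamma m_*M/25$ segments.*

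*Proof.* Let $m=(\varphi,u)$. We first show that $m$ takes all values in $[m_*/2,m_*]$ along the polygon.

At $w^\circ$ we have $1/u=u+m\varphi-f+1/(1-u)$. Distinguishing the cases $u\ge1/3$ and $u<1/3$, we find $1/u\le3+m\varphi$. The Cauchy–Schwarz inequality gives

$$\|\varphi\|_1^2\le(\varphi,u)(\varphi,1/u)\le m\big(3\|\varphi\|_1+m\|\varphi\|_2^2\big),$$

so $m\ge m_*$ by (6.2).

At the end point we test $R(w)=0$ with $u$ and obtain

$$\|u\|_2^2+m^2=(f,u)+(z_a,u)-(z_b,u)\le\|f\|_1+\operatorname{gap}(w)\le m_*^2/4.$$

Hence $m\le m_*/2$ there.

Next, let $L=2+4/\gamma$. We claim that no segment contains both a point with $m=m_j+L/M$ and a point with $m=m_j-L/M$. On the $j$-th cell,

$$z_a-z_b=u+\varphi\,(m-m_j).$$

At the first point we would thus have $z_a\ge L$, and at the second $z_b\ge L-1$. At their midpoint both multipliers would be at least $(L-1)/2$. Then $uz_a+(1-u)z_b\ge(L-1)/2>2/\gamma$, which contradicts (6.1).

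The numbers $m_j$ have spacing $m_*/(2M)$. Therefore the values of $m$ on one segment cover a part of $[m_*/2,m_*]$ of length at most $(2L+m_*/2)/M$. The number of segments is at least $m_*M/(4L+m_*)\ge\gamma m_*M/25$. ∎

THEOREM 6.4. *Let $q\in(2,\infty)$, and let the mesh consist of $N$ cells of equal measure, with $N$ sufficiently large depending on $q$. There is a linear-quadratic problem with $a=0$, $b=1$, and $\|f\|_q\le1$ that satisfies $(\mathrm H)_q$ with $\kappa=3$, and on which every $\gamma$-stepsize method needs at least*

$$\frac\gamma{100}\big\lfloor N^{1/(q+1)}\big\rfloor$$

*iterations to reduce the duality gap from $2$ to $1/128$.*

*Proof.* Let $M=\lfloor N^{1/(q+1)}\rfloor$ and $m_*=1/4$. Choose $M+1$ cells, and set $\varphi=M$ and $f=m_jM$ on the $j$-th of them. Elsewhere set $\varphi=1$ and $f=0$. Then

$$\|\varphi\|_q^q\le1+(M+1)M^q/N\le3,$$

so $1\le\|\varphi\|_1\le\|\varphi\|_2\le\|\varphi\|_q\le\sqrt3$. This gives $(\mathrm H)_q$ with $\kappa=3$, the bound on $\|f\|_q$, and the first inequality in (6.2). The second holds for large $N$, since $\|f\|_1\le M(M+1)/N\to0$. Now apply Lemma 6.2 and Proposition 6.3. ∎

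REMARK 6.5. The exponent $q+1$ in Theorem 4.5 is optimal as well. If that theorem held with an exponent $t\in(q+1,2q]$, the proof of Theorem 5.2 would give $O(N^{1/t})$ iterations, contradicting Theorem 6.4.

The lower bound uses only (6.1), so it also applies to other search directions that maintain (6.1) along their steps. It does not cover infeasible iterates, or pointwise targets that let the products $xz$ grow without bound.

The problem in Theorem 6.4 changes with the mesh. The same effect occurs under refinement of a single elliptic problem.

THEOREM 6.6. *There are $u_d\in\bigcap_{q<3}L^q(\Omega)$ and $c,\varepsilon_0>0$ such that the following holds for problem (2.4), with controls that are constant on the cubes of the uniform mesh of width $h=2^{-l}$.*

1. *For all large $l$, every $\gamma$-stepsize method needs at least $c\gamma h^{-3/4}$ iterations to reach a gap of at most $\varepsilon_0$.*
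2. *For every $\eta>0$, Algorithm PDB with suitable $q<3$ and $\beta$, started at $w^\circ$, reaches this gap in at most $C_\eta h^{-3/4-\eta}$ iterations.*
3. *For the undiscretized problem, no $\gamma$-stepsize method reaches this gap.*

*Proof.* Choose $m_*\in(0,1]$ such that the first inequality in (6.2) holds for $\varphi=G$. It then holds for all cell averages of $G$, since averaging preserves $\|G\|_1$ and does not increase $\|G\|_2$. Set $\varepsilon_0=m_*^2/8$.

Let $\rho_l=2^{-3l/4}$. The shells $S_l=\{\rho_{l+1}<|\xi|<\rho_l\}$ are pairwise disjoint and similar to each other. Since $2^l\rho_l\to\infty$, for large $l$ the shell $S_l$ contains at least $c_1(2^l\rho_l)^3=c_1/\rho_l$ mesh cubes of width $2^{-l}$, with an absolute constant $c_1>0$. By (2.5), $G\ge1/(8\pi\rho_l)$ on $S_l$. Hence there are $c_2>0$ and $l_0$ such that, for $l\ge l_0$ and $M_l=\lfloor c_2/\rho_l\rfloor\ge1$, we can select $M_l+1$ of these cubes, and $G\ge M_l$ on them.

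On the $j$-th selected cube of level $l$, $0\le j\le M_l$, set

$$u_d=\frac{m_*}2\Big(1+\frac j{M_l}\Big)G.$$

Elsewhere set $u_d=0$. Then $0\le u_d\le G$, and $\|u_d\|_1\le\varepsilon_0$ if $l_0$ is large enough.

On the mesh of level $l\ge l_0$, the cell averages of $G$ and $u_d$ satisfy the assumptions of Proposition 6.3 with $M=M_l$. This proves the first assertion. The second follows from Theorem 5.2 with $N=h^{-3}$ and $q$ close to $3$, since $\operatorname{gap}(w_k)\le4\mu_k$.

The proofs of Lemma 6.2 and Proposition 6.3 do not use that the functions are piecewise constant. They apply to the undiscretized problem with the selected cubes of any level $l\ge l_0$. Since $M_l\to\infty$, the third assertion follows. ∎

## 7. Comparison with the smoothing step.

We finally verify that the smoothing step removes the dependence on $N$, uniformly over all linear-quadratic problems satisfying $(\mathrm H)_q$. Linear convergence of such iterations is known from [13, 16]. The short proof is included only to make the uniformity explicit.

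Up to an index shift, Algorithm PDPFS of [13] takes the following form. Given $g_k\in U_h$ and $\mu_k>0$, set $u_k=\Psi(g_k,\mu_k)$ and $z_k=\mu_k/x_k$. From this point take a full Newton step for $F_{\mu_{k+1}}$, with resulting control $u_+$, and set $g_{k+1}=Ku_+-f$.

PROPOSITION 7.1. *Let the problem be linear-quadratic and satisfy $(\mathrm H)_q$ with $q\in(2,\infty)$. There is $\delta=\delta(q,\kappa)>0$ such that, for $\mu_{k+1}=e^{-\delta}\mu_k$, the estimate*

$$\|g_k-g(u_{\mu_k})\|_q\le\delta\sqrt{\mu_k}$$

*holds for all $k$ if it holds for $k=0$. In this case $\|u_k-\bar u\|_q\le C\sqrt{\mu_k}$.*

*Proof.* Normalize $\mu_k=1$ and let $\delta\le1$. In the variables $(g,\tau)$, the first derivatives of $\Psi$ are $-\theta$ and $r$. Lemma 4.1, applied with $\dot g=0$ and with $\dot g=1$, shows that the first and second derivatives of $\Psi$ are bounded by an absolute constant on $\mathbb R\times\{1/e\le\mu\le1\}$.

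Eliminating the multipliers from the Newton system shows that $u_+$ is the linearization of $\Psi$ at $(g_k,1)$, evaluated at $(g_{k+1},\mu_{k+1})$. Let $u^*=u_{\mu_{k+1}}$, $g^*=g(u^*)$, and $v=|g^*-g_k|+\delta$. Then $\|v\|_q\le C\delta$ by Corollary 4.2 and the induction hypothesis.

Since $u^*=\Psi(g^*,\mu_{k+1})$, Taylor's formula gives

$$u_+-u^*=\rho-\theta\,(g_{k+1}-g^*),\qquad|\rho|\le C\min(v,v^2)\le Cv^t,$$

where $t=\min(2,q/2)>1$. Applying $K$ and using Lemma 3.1, we obtain

$$\|g_{k+1}-g^*\|_q\le C\|\rho\|_2\le C\|v\|_q^t\le C\delta^t.$$

This is at most $\delta\sqrt{\mu_{k+1}}$ if $\delta$ is small. The last assertion follows from $|\partial_g\Psi|\le1$ and Corollary 4.2. ∎

On the problems of Theorem 6.4, with the start at $w^\circ$, the method with smoothing step thus attains any fixed accuracy in a number of iterations independent of $N$. The best stepsize method needs a number of order $N^{1/(q+1)}$ to reduce the duality gap to $1/128$.
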